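# Sharp sample lengths for estimating common paths in multiple-subject sparse vector autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-VAR model splits each subject's sparse transition matrix into common and unique paths. Kim, Fisher and Pipiras obtained component-wise rates for both parts by aggregating debiased Lasso estimators. With $K$ subjects, $d$ variables and $s$ paths per subject, they assume series of length $N\gg s^2\log^2 d$. For growing $K$, their argument also needs $N\gtrsim Ks^2\log d$. We give a polynomial-time estimator that attains the same rates once $N\gtrsim s\sqrt K\log d$, for $K$ at most polynomial in $d$. Its remainder is of third order, $s(\log d/N)^{3/2}$, in place of the usual $s\log d/N$. A matching lower bound shows that, in high dimensions, no estimator can reduce this term.

## 1 Introduction

### 1.1 Common and Unique Paths in High-Dimensional Time Series

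Studies in psychology and neuroimaging often record the same variables over time for many subjects. Each series is short, so it is natural to pool what the subjects share. The multi-VAR model (Fisher et al., 2022) writes the transition matrix of subject $k$ as
$$\Phi^{(k)}=\alpha^{(0)}+\alpha^{(k)},\qquad k\in[K]:=\{1,\dots,K\}. \tag{1}$$
The entries of $\alpha^{(0)}$ are the *common paths*, and those of $\alpha^{(k)}$ are the *unique paths*.

Kim, Fisher and Pipiras (2025), henceforth KFP, identify each common path as the mean over a majority cluster of subjects. For series of equal length $N$, their main result (Proposition S.1.1) is
$$\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2=O_{\mathbb P}\Big(\sqrt{\tfrac{\|\alpha^{(0)}\|_0\log d}{KN}}\Big),\qquad \|\hat\alpha^{(k)}-\alpha^{(k)}\|_2=O_{\mathbb P}\Big(\sqrt{\tfrac{\|\alpha^{(k)}\|_0\log d}{N}}\Big). \tag{2}$$
It assumes $s\log d=o(\sqrt N)$, where $s=\max_k\|\Phi^{(k)}\|_0$. The proof carries a remainder $s\log d/N$ that does not decrease with $K$. It therefore gives the first, *pooled* rate in (2) only when $N\gtrsim Ks^2\log d$. This paper determines how long the series must actually be.

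### 1.2 Related Works

KFP build on the averaging of debiased Lasso estimators in Lee et al. (2017) and Maity et al. (2022). These methods share the second-order remainder, as do the debiasing methods for a single VAR in Deshpande et al. (2019) and Krampe et al. (2021). The order $s\log d/N$ is unavoidable for a regression coefficient under unknown design covariance (Cai and Guo, 2017) and for an entry of a precision matrix (Ren et al., 2015). Chetverikov et al. (2026) study second-order orthogonal corrections in regression.

Another line of work assumes that many subjects share a coefficient exactly (Huang et al., 2023; Li and Li, 2026). For VAR models, the closest such result is by Fan et al. (2026). Suppose that at most $m<K/2$ subjects deviate at each entry and that each has $s_*$ unique paths. Their squared-error bound for the shared part then contains a term of order $(m/K)s_*\log d/N$, which does not decrease with $K$ when $m\asymp K$. Our bound has no such term and needs no exact ties. It does use the gap condition of KFP, and their model also has a low-rank part, so the settings are not nested.

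Several of our tools come from earlier work. Lagged innovations serve as instruments in Montiel Olea and Plagborg-Møller (2021) and, in high dimensions, in Dettaa and Wang (2024). Sequentially chosen debiasing weights appear in Deshpande et al. (2018, 2019). Our balancing rule uses the multiplicative update of Cesa-Bianchi et al. (2007) in the manner of defensive forecasting (Vovk et al., 2005). The lower bound adapts the hidden-confounder mixtures of Ren et al. (2015) and Cai and Guo (2017).

### 1.3 Contributions

In this summary $K$ is at most polynomial in $d$. First, under $N\gtrsim(s+\log K)\log d$, we attain the second rate in (2) together with
$$\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2\lesssim\sqrt{\|\alpha^{(0)}\|_0}\,\Big\{\sqrt{\frac{\log d}{KN}}+q\Big(\frac{\log d}{N}\Big)^{3/2}\Big\}. \tag{3}$$
Here $q\le s$ bounds the number of chains $m\to l\to i$ that end at a given variable $i$ and have both links too weak to detect. For fixed $K$, this extends (2) from $s\ll\sqrt N/\log d$ to $s\lesssim N/\log d$. For growing $K$, it extends the pooled rate from $K\lesssim N/(s^2\log d)$ to $K\lesssim N^2/(s\log d)^2$.

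Second, we show that both terms in (3) are necessary when $Ks^2\le d^{1-\gamma}$ for some $\gamma>0$. In this range, the pooled rate is attainable uniformly if and only if $N\gtrsim s\sqrt K\log d$.

### 1.4 Organization of Paper

Section 2 gives the model, Section 3 the estimator, and Section 4 the limitations. Formal statements and complete proofs are in the Supplementary Material.

## 2 Model Description

For matrices, $\|\cdot\|_r$ is the entrywise $\ell_r$ norm, $\|\cdot\|$ is the spectral norm, and $\Phi_{l:}$ is row $l$. We take $d\ge2$ and put $L=\log(3dK)$.

### 2.1 Multi-VAR Model

As in the theory of KFP, the lag order is one. For subject $k$ we observe $X^{(k)}_1,\dots,X^{(k)}_{N_k+1}\in\mathbb R^d$ from the stationary process
$$X^{(k)}_t=\Phi^{(k)}X^{(k)}_{t-1}+\epsilon^{(k)}_t .$$
Let $N_{\min}=\min_kN_k$.

**Assumption 1.** For a constant $\kappa\ge2$ and an integer $1\le s\le d^2$:

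(a) The $\epsilon^{(k)}_{i,t}$ are independent over $i,t,k$ and identically distributed over $t$. They are centered, have variance at least $1/\kappa$, and satisfy $\mathbb E\exp(\theta\epsilon^{(k)}_{i,t})\le\exp(\kappa\theta^2/2)$ for all $\theta\in\mathbb R$.

(b) $\|I-z\Phi^{(k)}\|\le\kappa$ and $\|(I-z\Phi^{(k)})^{-1}\|\le\kappa$ for all complex $|z|\le1$.

(c) $\|\Phi^{(k)}\|_0\le s$.

Parts (b) and (c) are KFP's conditions on the transition matrices, with the stability constants held fixed. Part (a) covers their model with Gaussian innovations. For other innovations it requires independent coordinates, where they state uncorrelated ones.

### 2.2 Identification

**Assumption 2.** For each $(i,j)$ a number $\eta_{ij}>0$ is given, and there is an unknown set $\mathcal I_{ij}\subseteq[K]$ with $|\mathcal I_{ij}|>K/2$ such that, for $k\in\mathcal I_{ij}$,
$$|\Phi^{(k)}_{ij}-\Phi^{(k')}_{ij}|\le\eta_{ij}\ \text{ if }k'\in\mathcal I_{ij},\qquad |\Phi^{(k)}_{ij}-\Phi^{(k')}_{ij}|\ge2\eta_{ij}\ \text{ if }k'\notin\mathcal I_{ij}.$$

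The set $\mathcal I_{ij}$ is unique: it consists of the subjects whose value is within $3\eta_{ij}/2$ of more than half of all $K$ values. We define $\alpha^{(0)}_{ij}$ as the mean of $\Phi^{(k)}_{ij}$ over $k\in\mathcal I_{ij}$, and $\alpha^{(k)}$ by (1). KFP's Assumption S.1.2, which asks for $|\mathcal I_{ij}|\ge4K/7$, implies Assumption 2 and gives the same $\alpha^{(0)}$.

## 3 Estimation

Until the aggregation step we treat one subject and drop the index $k$. Put $a=\sqrt{L/N}$ and $n=\lfloor N/8\rfloor$. Split the even times $2,4,\dots,8n$ into four consecutive blocks $\mathcal T_1,\dots,\mathcal T_4$ of size $n$. The constants $\tau\in(0,1)$, $\Lambda\ge1$ and $c_1,c_2,c_3$ depend only on $\kappa$ and are fixed in the proofs.

### 3.1 Balanced Instruments

We estimate $\Phi_{ij}$ by a weighted sum $\sum_tZ_{j,t}X_{i,t+1}$. For a set $A\ni j$, define
$$v=e_j-\sum_tZ_{j,t}X_{A,t}\in\mathbb R^A,\qquad G_j=\sum_tZ_{j,t}X_{t-1}\in\mathbb R^d .$$
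Applying the VAR equation twice gives
$$\sum_tZ_{j,t}X_{i,t+1}-\Phi_{ij}=\sum_tZ_{j,t}\Big(\epsilon_{i,t+1}+\sum_{l\notin A}\Phi_{il}\epsilon_{l,t}\Big)-\Phi_{i,A}v+\sum_{l\notin A}\Phi_{il}\Phi_{l:}G_j . \tag{4}$$
The weights below make the first term a martingale, $v$ negligible, and $\|G_j\|_\infty$ of order $a$. If $A$ contains every variable that carries a strong path, each summand of the last term then has three small factors.

**Balancing rule:** The input is a set $\mathcal T$ of even times and targets $y_t$, $t\in\mathcal T$. Put $b=\sqrt{L/|\mathcal T|}$, and let $\bar x_{l,t}$ be $X_{l,t-1}$ clipped to $[-1/(2b),1/(2b)]$. Start from $\omega_l^+=\omega_l^-=1$ for $l\in[d]$, and let $W=1+\sum_l(\omega_l^++\omega_l^-)$ denote the current total. For each $t\in\mathcal T$ in increasing order, compute
$$f_t=\frac{\tau}{bW}\sum_l(\omega_l^+-\omega_l^-)\bar x_{l,t},\qquad z_t=\tanh(y_t-f_t),\qquad \omega_l^\pm\leftarrow\omega_l^\pm(1\pm bz_t\bar x_{l,t}).$$
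The output is $(z_t)_{t\in\mathcal T}$.

**Instruments:** The input is a block, a set $R\subseteq[d]$ and an index $j$. Put $A=R\cup\{j\}$ and
$$\rho=\sqrt{1-\tau^2/\Lambda^2},\qquad J=\Big\lceil\frac{\log(K/a^3)}{\log(1/\rho)}\Big\rceil,\qquad n_r=\Big\lfloor\frac n{4r^2}+\frac n{2J}\Big\rfloor .$$
Since $\sum_{r\le J}n_r<n$, the block contains consecutive *epochs* of sizes $n_1,\dots,n_J$. Set $Z_{j,t}=0$ at the leftover times, and $v_0=e_j\in\mathbb R^A$.

In epoch $r$, let $u=v_{r-1}/\|v_{r-1}\|_2$, or $u=e_j$ if $v_{r-1}=0$. Run the balancing rule afresh with $y_t=u'X_{A,t}$, and set
$$Z_{j,t}=\frac{\tau}{\Lambda^2}\min\{\|v_{r-1}\|_2,\rho^{r-1}\}\frac{z_t}{n_r},\qquad v_r=v_{r-1}-\sum_{t\in\text{epoch }r}Z_{j,t}X_{A,t}.$$

### 3.2 Estimation Procedure

**Row screening:** Let $R_1=\{l:\|n^{-1}\sum_{t\in\mathcal T_1}X_{l,t+1}X_t\|_\infty>c_1a\}$.

**Column screening:** For each $i$, run the balancing rule on $\mathcal T_2$ with $y_t=X_{i,t+1}$, and put $H_{il}=n^{-1}\sum_{t\in\mathcal T_2}z_tX_{l,t}$. Let $R_2=R_1\cup\{l:\max_i|H_{il}|>c_2a\}$.

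**Refinement:** Build the instruments on $\mathcal T_3$ with $R=R_2$, and let $S=[d]\setminus R_2$. For $l,j\in S$ and $i\in[d]$, put $M_{lj}=\sum_tZ_{j,t}X_{l,t}$ and $P_{ij}=\sum_tZ_{j,t}X_{i,t+1}$. Solve the linear programs
$$\hat Y_{i:}\in\operatorname*{argmin}_{\|Y\|_1\le1}\|P_{i:}-YM\|_\infty$$
over row vectors $Y\in\mathbb R^S$. Let $R_3=R_2\cup\{l\in S:\max_i|\hat Y_{il}|>c_3a\}$.

**Individual estimation:** Build the instruments on $\mathcal T_4$ with $R=R_3$, and put $\tilde\Phi_{ij}=\sum_tZ_{j,t}X_{i,t+1}$ for all $i,j$.

**Aggregation:** Let $\hat{\mathcal I}_{ij}$ be the set of $k$ such that $|\tilde\Phi^{(k)}_{ij}-\tilde\Phi^{(k')}_{ij}|\le3\eta_{ij}/2$ for more than $K/2$ indices $k'$. Let $\tilde\alpha^{(0)}_{ij}$ be the mean of $\tilde\Phi^{(k)}_{ij}$ over this set, or zero if it is empty. With $HT_\delta(x)=x1_{\{|x|>\delta\}}$ applied entrywise, output
$$\hat\alpha^{(0)}=HT_{\delta_0}(\tilde\alpha^{(0)}),\qquad\hat\alpha^{(k)}=HT_{\delta_k}(\tilde\Phi^{(k)}-\tilde\alpha^{(0)}).$$

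Each subject needs $O(d^2N_k)$ operations and $d$ linear programs, and transmits one matrix. The thresholds and error bounds are in Proposition 1 of the Supplementary Material. Proposition 2 gives the lower bound.

## 4 Discussion

With independent innovations, two regressors can be correlated only through the past. Balancing the past therefore turns the usual product of two errors into a product of three. Proposition 2 shows that this last product cannot be removed.

The analysis uses lag order one and a bound on the total number of paths, as KFP's does. It does not cover matrices that are only sparse row by row. The lower bound settles the uniform form of (2), and it gives the exact $\ell_2$ rate for $s_0$ common paths when $q\ge2$ and $2qs_0\le s$. We do not know whether the factor $\sqrt{s_0}$ on the third-order term is needed for larger $s_0$. The constants have not been optimized, and we make no claim about numerical performance.

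## References

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66.

Chetverikov, D., Sørensen, J. R.-V. and Tsyvinski, A. (2026). Triple/double-debiased Lasso. arXiv:2603.20134.

Deshpande, Y., Javanmard, A. and Mehrabi, M. (2019). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. arXiv:1911.01040.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *ICML*.

Dettaa, E. and Wang, E. (2024). Sparse VARs do not imply sparse local projections: robust inference for high-dimensional Granger causality. arXiv:2410.04330.

Fan, Z., Zhang, X., Li, G. and Wang, D. (2026). Personalized federated vector autoregression with personalization diversity. arXiv:2610.04474.

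Fisher, Z. F., Kim, Y., Fredrickson, B. L. and Pipiras, V. (2022). Penalized estimation and forecasting of multiple subject intensive longitudinal data. *Psychometrika* 87.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Kim, Y., Fisher, Z. F. and Pipiras, V. (2025). Joint modeling and inference of multiple-subject high-dimensional sparse vector autoregressive models. arXiv:2510.14044.

Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. *Bernoulli* 27.

Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. *JMLR* 18.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Maity, S., Sun, Y. and Banerjee, M. (2022). Meta-analysis of heterogeneous data: integrative sparse regression in high-dimensions. *JMLR* 23.

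Montiel Olea, J. L. and Plagborg-Møller, M. (2021). Local projection inference is simpler and more robust than you think. *Econometrica* 89.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

---

# Supplementary Material

Section S.1 states the results and Section S.2 proves them, using the lemmas of Section S.3.

## S.1 Theoretical Results

### S.1.1 Theory on Estimation

A *chain into $i$* for subject $k$ is a pair $(l,m)$ with $\Phi^{(k)}_{il}\Phi^{(k)}_{lm}\ne0$. It is *weak* if both entries are at most $c_*\sqrt{L/N_k}$ in absolute value. Distinct chains into $i$ use distinct nonzero entries $\Phi^{(k)}_{lm}$, so there are at most $s$ of them.

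**Proposition 1.** *There are constants $\tau,\Lambda,c_1,c_2,c_3,c_*,C_0,C_1$, depending only on $\kappa$, with the following property. Suppose that Assumptions 1 and 2 hold and*
$$N_{\min}\ge C_0(s+\log K)L,\qquad\min_{i,j}\eta_{ij}\ge C_0\sqrt{L/N_{\min}}. \tag{S.1}$$
*Let $q$ be any upper bound on the number of weak chains into a variable, over all subjects; $q=s$ is always valid. Set*
$$\delta_0=C_1\Big\{\sqrt{\frac L{KN_{\min}}}+q\Big(\frac L{N_{\min}}\Big)^{3/2}\Big\},\qquad\delta_k=C_1\sqrt{\frac L{N_k}}+\delta_0 .$$
*Then, with probability at least $1-1/(dK)$, no zero path is estimated as nonzero, and*

(a) $\|\hat\alpha^{(0)}-\alpha^{(0)}\|_2\le2\delta_0\sqrt{\|\alpha^{(0)}\|_0}$,

(b) $\|\hat\alpha^{(k)}-\alpha^{(k)}\|_2\le2\delta_k\sqrt{\|\alpha^{(k)}\|_0}$ *for all $k\in[K]$.*

For comparable sample lengths and $q\le s$, (S.1) gives $\delta_k\asymp\sqrt{L/N_k}$. If $N_{\min}\ge q\sqrt KL$, one may take $\delta_0=2C_1\sqrt{L/(KN_{\min})}$, which gives the pooled rate without knowledge of $s$ or $q$. In particular, if no chain is weak, the pooled rate holds for every $K$ allowed by (S.1). The condition on $\eta_{ij}$ places the gap above the individual noise level. KFP use such a condition in the proof of their Lemma S.3.6.

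### S.1.2 Theory on Optimality

Let $N_k=N$ for all $k$, and put
$$\psi(q)=\sqrt{\frac{\log d}{KN}}+q\Big(\frac{\log d}N\Big)^{3/2}.$$
Let $\mathcal P(s,s_0,q)$ be the class of models that satisfy Assumptions 1 and 2, have $\|\alpha^{(0)}\|_0\le s_0$, and have at most $q$ chains into each variable for each subject.

**Proposition 2.** *Fix $\gamma\in(0,1)$. Suppose that $Ks^2\le d^{1-\gamma}$, $N\ge s\log d$ and $\min_{i,j}\eta_{ij}\ge\sqrt{\log d/N}$. Let $s_0\ge1$ and $q\ge2$ be integers with $2qs_0\le s$. Then, for some $c_\gamma>0$ depending only on $\gamma$,*
$$\inf_{\hat\alpha}\ \sup_{\mathcal P(s,s_0,q)}\mathbb P\Big(\|\hat\alpha-\alpha^{(0)}\|_2\ge c_\gamma\sqrt{s_0}\,\psi(q)\Big)\ge\frac14 .$$
*The infimum is over all estimators that use the full data. The bound already holds for Gaussian innovations.*

**Corollary 1.** *Suppose that (S.1) holds, $s\ge4$ and $Ks^2\le d^{1-\gamma}$.*

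(a) *For $q\ge2$ and $2qs_0\le s$, the minimax $\ell_2$ rate for $\alpha^{(0)}$ over $\mathcal P(s,s_0,q)$ is $\sqrt{s_0}\,\psi(q)$.*

(b) *Over all models satisfying Assumptions 1 and 2, the minimax rate for the loss $\|\hat\alpha-\alpha^{(0)}\|_2/\max\{1,\|\alpha^{(0)}\|_0\}^{1/2}$ is $\psi(s)$. Hence the pooled rate in (2) is attainable uniformly if and only if $N\gtrsim s\sqrt K\log d$.*

**Remark 1.** The first rate in (2) cannot hold without some restriction on $K$. Take $s=4$, $q=2$, $s_0=1$, $K=N^3$ and $d=N^7$, and let $N\to\infty$. The models in the proof of Proposition 2 then satisfy KFP's Assumptions S.1.1 and S.1.2. Yet every estimator has worst-case error at least of order $(\log d/N)^{3/2}$, which exceeds $\sqrt{\log d/(KN)}$ by an unbounded factor.

## S.2 Proofs of Theoretical Results

In the upper bound, $c$ and $C$ denote positive constants that depend only on $\kappa$. The constant $C_0$ is chosen last, as large as needed. We say that an event holds *w.h.p.* if it contains the intersection of at most 20 events, each failing with probability at most $e^{-5L}$. These events are introduced in Section S.3, and each includes the union bound over its indices.

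### S.2.1 Proof of Proposition 1

Put $a_k=\sqrt{L/N_k}$. By Lemma 6, $\tilde\Phi^{(k)}-\Phi^{(k)}=\xi^{(k)}+\Delta^{(k)}$, and w.h.p.
$$\|\tilde\Phi^{(k)}-\Phi^{(k)}\|_\infty\le Ca_k,\qquad\|\Delta^{(k)}\|_\infty\le C(q+1/K)a_k^3 .$$
Suppose that this holds for all $k$. By (S.1), $Ca_k<\eta_{ij}/4$. Thus the estimates of two members of $\mathcal I_{ij}$ differ by less than $3\eta_{ij}/2$, while those of a member and a nonmember differ by more. Hence $\hat{\mathcal I}_{ij}=\mathcal I_{ij}$, and
$$\tilde\alpha^{(0)}_{ij}-\alpha^{(0)}_{ij}=\frac1{|\mathcal I_{ij}|}\sum_{k\in\mathcal I_{ij}}\xi^{(k)}_{ij}+\frac1{|\mathcal I_{ij}|}\sum_{k\in\mathcal I_{ij}}\Delta^{(k)}_{ij}.$$
The set $\mathcal I_{ij}$ is deterministic and the subjects are independent. By Lemma 6, the first average is centered and sub-Gaussian with variance proxy $C/(KN_{\min})$. It is therefore at most $C\sqrt{L/(KN_{\min})}$ in absolute value for all $i,j$, except with probability $e^{-5L}$.

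Since $a_k^3/K\le a_k/\sqrt K$, a large enough $C_1$ gives
$$\|\tilde\alpha^{(0)}-\alpha^{(0)}\|_\infty\le\delta_0,\qquad\|\tilde\Phi^{(k)}-\tilde\alpha^{(0)}-\alpha^{(k)}\|_\infty\le\delta_k .$$
Thresholding at these levels removes every zero entry and leaves an error of at most twice the level on each other entry. This proves (a) and (b). The total failure probability is at most $(20K+1)e^{-5L}\le1/(dK)$. ∎

### S.2.2 Proof of Proposition 2

Let $\mathbb P_0$ be the model with all $\Phi^{(k)}=0$ and standard Gaussian innovations. For each term of $\psi(q)$ we construct a mixture $\bar{\mathbb P}$ of models in the class with $1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le e^{1/2}$. The total variation distance is then below $1/2$. If every model in the mixture has $\|\alpha^{(0)}\|_2\ge2x$, Le Cam's argument shows that any estimator errs by at least $x$ with probability at least $1/4$ under some model. Put $D=\lfloor d/s\rfloor\ge d/(2s)$.

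All our models are Gaussian and *layered*. Each variable $l$ has a fixed layer $\lambda(l)\in\{0,1,2\}$, and paths lead only from one layer to the next. Innovation variances are chosen so that every $X_{l,t}$ has variance one.

The vectors $(X_{l,t+\lambda(l)})_{l\in[d]}$ depend on disjoint sets of innovations for different $t$. They are therefore i.i.d. $\mathcal N(0,I+B)$, where $B$ has zero diagonal. A subject's data are a function of $N+3\le2N$ of these vectors, so it suffices to bound the divergence for $2N$ vectors per subject.

*First term.* Form $s_0$ disjoint groups. Each has one variable $i$ in layer 1 and a list of $D$ variables in layer 0. Independently in each group, draw $m$ uniformly from the list. For all subjects, set $\Phi_{im}=w$, where $w=\sqrt{\gamma\log d/(4KN)}$, and give $i$ the innovation variance $1-w^2$.

Since $s_0w^2\le1/16$, these models lie in the class, with every $\mathcal I_{ij}=[K]$. They have $\|\alpha^{(0)}\|_2=\sqrt{s_0}\,w$.

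Now $1+\chi^2$ is the average, over two independent draws, of the $\mathbb P_0$-expectation of the product of their likelihood ratios. By Lemma 7, each list on which the draws coincide contributes a factor at most $\exp(2NK\cdot2w^2)=d^\gamma$, and the other lists contribute one. Coincidences are independent and have probability $1/D$. As $s_0\le s/4$,
$$1+\chi^2\le(1+d^\gamma/D)^{s_0}\le\exp(s^2d^{\gamma-1}/2)\le e^{1/2}.$$

*Second term.* If $K\le3$, this term is at most $\sqrt3$ times the first, so let $K\ge4$. Put
$$h=\lfloor q/2\rfloor,\qquad w=\sqrt{\gamma\log d/(80N)},\qquad\theta=-hw^3 .$$
Form $s_0$ disjoint groups. Each has a variable $i$ in layer 2, a variable $j$ in layer 1, and $h$ lists of $D$ pairs $(m,l)$, with $m$ in layer 0 and $l$ in layer 1. This uses $s_0(2+2hD)\le sD\le d$ distinct variables.

Draw one pair uniformly and independently from each list. In each group set
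$$\Phi_{ij}=\theta,\qquad\Phi_{jm}=\Phi_{lm}=\Phi_{il}=w\quad\text{for each drawn pair }(m,l).$$
The innovation variances are $1-w^2$ for each drawn $l$, $1-hw^2$ for $j$, $1-hw^2+\theta^2$ for $i$, and one otherwise. All variables then have variance one, and
$$B_{ij}=hw^3+\theta=0,\quad B_{ml}=B_{jm}=w,\quad B_{jl}=w^2,\quad B_{il}=w+\theta w^2,\quad B_{im}=w^2+\theta w .$$
Up to symmetry, $B$ has no other nonzero entries. Since $hs_0w^2\le1/320$, each displayed entry is at most $w$ in absolute value, $\|\Phi\|\le1/2$, and the innovation variances lie in $[1/2,1]$. There are $s_0(3h+1)\le s$ paths and at most $2h\le q$ chains into any variable.

Form $\lfloor K/4\rfloor$ quadruples of subjects, and give the remaining subjects $\Phi=0$. The draws are independent across quadruples. The four members of a quadruple share a draw, and their entries $(\Phi_{jm},\Phi_{lm},\Phi_{il})$ carry the signs
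$$(+,+,+),\qquad(-,-,+),\qquad(+,-,-),\qquad(-,+,-).$$
These versions arise by changing the signs of the variables $m$, the variables $l$, or both. They have the same $\Phi_{ij}$ and the same absolute values of the entries of $B$.

All paths lie in $[-w,w]$ and $2w<\min_{i,j}\eta_{ij}$, so all inlier sets equal $[K]$. The signs cancel in the average. Thus $\alpha^{(0)}$ has exactly $s_0$ nonzero entries, each equal to $4\lfloor K/4\rfloor\theta/K$, and $\|\alpha^{(0)}\|_2\ge\sqrt{s_0}\,qw^3/6$.

Suppose that two draws for a quadruple coincide on $o$ lists. Because $B_{ij}=0$, the common block in Lemma 7 has $\|B_\cap\|_2^2\le10\,o\,w^2\le1/2$. Each coincidence therefore contributes at most $\exp(4\cdot2N\cdot10w^2)=d^\gamma$. As $hs_0\le s/4$,
$$1+\chi^2\le(1+d^\gamma/D)^{hs_0K/4}\le\exp(Ks^2d^{\gamma-1}/8)\le e^{1/8}.$$
Taking the larger of the two lower bounds completes the proof. ∎

### S.2.3 Proof of Corollary 1

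Here $K\le d$, so $L\asymp\log d$. Part (a) combines the two propositions. For (b), use Proposition 1 with $q=s$, and Proposition 2 with $s_0=1$ and $q=\lfloor s/2\rfloor$. The ratio of the second term of $\psi(s)$ to the first is $s\sqrt K\log d/N$. ∎

## S.3 Proofs of Lemmas

Lemmas 1–6 concern one subject satisfying Assumption 1, with $N\ge C_0(s+\log K)L$. In particular, $sa^2\le1/C_0$. We use the following notation.

- $V$ is the set of $l$ such that row $l$ or column $l$ of $\Phi$ is nonzero. Thus $|V|\le2s$.
- $\pi_l=\|\Phi_{l:}\|_1$ and $\Gamma=\operatorname{Cov}(X_t)$.
- $\mathcal F_t$ is generated by the innovations up to time $t$.
- $\langle\cdot\rangle$ is the average over the set of times under discussion.

Assumption 1 gives $\|\Phi\|\le\kappa$ and $\Gamma\succeq I/\kappa$. Only even times are used, so everything computed at earlier times is $\mathcal F_{t-1}$-measurable.

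**Lemma 1.** *For any constant $C'$ and $C_0$ large enough, all $r\le J$ satisfy $n_r\ge C'(s+L+\log J)$ and $n_r\ge n/(4r^2)$.*

*Proof.* Put $x=N/L\ge C_0(s+\log K)$. Then $J\le C(\log K+\log x)$. Since $\log K\le L$ and $\log s\le2L$, we also have $J\le CL\log(ex/s)$ and $\log J\le C(L+\log x)$. Hence
$$\frac{J(s+L+\log J)}N\le C\Big\{\frac sx\log\frac{ex}s+\frac{\log K+\log x}x+\frac{\log^2(ex)}x\Big\}.$$
The right side tends to zero as $C_0\to\infty$, uniformly in the other parameters. So $n/(2J)\ge1+C'(s+L+\log J)$ for large $C_0$, which gives both claims. ∎

**Lemma 2.** *For suitable $c_1$ and $\Lambda$, the following hold w.h.p.*

(a) $\|n^{-1}\sum_{t\in\mathcal T_1}X_{t+1}X_t'-\Phi\Gamma\|_\infty\le c_1a$.

(b) *On $\mathcal T_2$ and on every epoch, $\langle(u'X_{t+h})^2\rangle\le\Lambda^2\|u\|_2^2$ for $|h|\le1$ and all $u$ with at most one nonzero coordinate outside $V$.*

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a vector $\epsilon$ with independent coordinates as in Assumption 1(a) and any matrix $Q$,
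$$\mathbb P(|\epsilon'Q\epsilon-\mathbb E\epsilon'Q\epsilon|>y)\le2\exp\big(-c\min\{y^2/\|Q\|_2^2,\ y/\|Q\|\}\big).$$
For a unit vector $u$, the vector $(u'X_{t+h})_{t\in\mathcal T}$ is a linear image of the innovation sequence. The map has rank at most $|\mathcal T|$. Its norm is at most $\kappa$, by Parseval's identity and Assumption 1(b).

For unit $u$ and $\tilde u$, the sum $\sum_{t\in\mathcal T}(u'X_{t+h})(\tilde u'X_{t+h'})$ is thus a quadratic form with $\|Q\|\le\kappa^2$ and $\|Q\|_2^2\le\kappa^4|\mathcal T|$. Truncate the innovation sequence and pass to the limit. The corresponding average then deviates from its mean by more than $y$ with probability at most $2\exp(-c|\mathcal T|\min\{y,y^2\})$. A union bound gives (a).

For (b), choose $\Lambda$ so that $\langle(u'X_{t+h})^2\rangle>\Lambda^2/2$ has probability at most $2e^{-|\mathcal T|}$ for each fixed unit $u$. For each $j$, the unit sphere of $\mathbb R^{V\cup\{j\}}$ has a $1/4$-net with at most $9^{2s+1}$ points. The supremum over the sphere is at most twice the maximum over the net. Lemma 1 allows a union bound over the nets, $j$, $h$ and the $2J+1$ sets of times. ∎

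**Lemma 3.** *Suppose that $\langle y_t^2\rangle\le\Lambda^2$ and $\max_l\langle X_{l,t-1}^2\rangle\le\Lambda^2$. Then the balancing rule satisfies*
$$\langle z_tf_t\rangle\ge-\tau,\qquad\langle|f_t|\rangle\le2\Lambda+2,\qquad\|\langle z_tX_{t-1}\rangle\|_\infty\le Cb .$$

*Proof.* Since $|bz_t\bar x_{l,t}|\le1/2$, the weights stay positive. The update at time $t$ multiplies $W$ by $1+b^2z_tf_t/\tau$. Initially $W=2d+1\le e^L$, and $b^2|\mathcal T|=L$. So the final total satisfies
$$0\le\log W\le L(1+\langle z_tf_t\rangle/\tau).$$
This gives the first claim.

Next, $x\tanh x\ge\max\{0,|x|-1\}$ for all $x$. With $x=y_t-f_t$, this yields $\langle z_tf_t\rangle\le\langle z_ty_t\rangle\le\Lambda$ and $\langle|y_t-f_t|\rangle\le1+\Lambda+\tau$. The second claim follows.

Finally, $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, so the final weights satisfy
$$\pm b|\mathcal T|\langle z_t\bar x_{l,t}\rangle-L\Lambda^2\le\log\omega_l^\pm\le\log W\le L(1+\Lambda/\tau).$$
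Thus $|\langle z_t\bar x_{l,t}\rangle|\le b(1+\Lambda/\tau+\Lambda^2)$. Since $|X_{l,t-1}-\bar x_{l,t}|\le bX_{l,t-1}^2/2$, removing the clipping adds at most $b\Lambda^2/2$. ∎

**Lemma 4.** *Build the instruments on a block from a set $R$ determined by earlier blocks, and let $A=R\cup\{j\}$.*

(a) *Let $\zeta_t=w_0\epsilon_{i,t+1}+\sum_{l\notin A}w_l\epsilon_{l,t}$. Suppose that the coefficients are determined by earlier blocks, $|w_0|\le1$ and $\sum_{l\notin A}w_l^2\le\kappa^2$. Then $\mathbb E\exp(\theta\sum_tZ_{j,t}\zeta_t)\le\exp(C\theta^2/N)$ for all $\theta\in\mathbb R$.*

(b) *For suitable $\tau$, the following holds w.h.p. If $R\subseteq V$, then $\|v_J\|_2\le a^3/K$ and $\|G_j\|_\infty\le Ca$ for every $j$.*

*Proof.* (a) The weight $Z_{j,t}$ is a function of $\mathcal F_{t-1}$ and $\epsilon_{A,t}$. Given these, $\zeta_t$ is centered and sub-Gaussian with variance proxy $C$. Both variables are $\mathcal F_{t+1}$-measurable.

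In epoch $r$ we have the deterministic bound $|Z_{j,t}|\le\rho^{r-1}/n_r$. The squares of these bounds sum to at most $(4/n)\sum_rr^2\rho^{2r-2}\le C/N$. Successive conditioning proves the claim.

(b) In any epoch, $x_t:=y_t-f_t$ equals $u'\epsilon_{A,t}$ plus an $\mathcal F_{t-1}$-measurable shift. Conditionally on $\mathcal F_{t-1}$, whatever the shift, $\mathbb Ex_t^2\ge1/\kappa$ and $\mathbb Ex_t^4\le C(\mathbb Ex_t^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(x_t^2\ge1/(2\kappa)\mid\mathcal F_{t-1})\ge c$. So we can fix $\tau\in(0,1/3]$, depending only on $\kappa$, with
$$\mathbb E[\min\{x_t\tanh x_t,1\}\mid\mathcal F_{t-1}]\ge3\tau .$$
By the Azuma–Hoeffding inequality, $\langle z_tx_t\rangle\ge2\tau$ in epoch $r$, except with probability $e^{-2\tau^2n_r}$. By Lemma 1, this holds w.h.p. for all $j$ and $r$.

Work on this event and that of Lemma 2(b), and let $R\subseteq V$. Then Lemma 3 applies in every epoch. Put $p=\langle z_tX_{A,t}\rangle$. We have $u'p=\langle z_tx_t\rangle+\langle z_tf_t\rangle\ge\tau$. Also $\|p\|_2\le\Lambda$, by Lemma 2(b) and $|z_t|\le1$. Therefore
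$$\|u-\tau p/\Lambda^2\|_2^2\le1-\tau^2/\Lambda^2=\rho^2 .$$
If $\|v_{r-1}\|_2\le\rho^{r-1}$, then $v_r=\|v_{r-1}\|_2(u-\tau p/\Lambda^2)$, so $\|v_r\|_2\le\rho^r$. By induction, $\|v_J\|_2\le\rho^J\le a^3/K$. Lemmas 1 and 3 also give
$$\|G_j\|_\infty\le C\sum_r\rho^{r-1}\sqrt{L/n_r}\le Ca\sum_rr\rho^{r-1}\le Ca .\qquad∎$$

**Lemma 5.** *Let $\nu_l$ be the number of nonzero entries of $\Phi_{l:}$ with absolute value at most $4\kappa c_1a$. For suitable $c_2,c_3,C_2$, w.h.p. $R_3\subseteq V$ and*

(a) $\pi_l\le8\kappa c_1a\nu_l$ *for $l\notin R_1$;*

(b) $|\Phi_{il}|\le C_2a(1+\pi_l)$ *for $l\notin R_2$ and all $i$;*

(c) $|\Phi_{il}|\le2c_3a$ *for $l\notin R_3$ and all $i$.*

*Proof.* (a) By Lemma 2(a), a zero row is never selected, so $R_1\subseteq V$. For $l\notin R_1$ we have $\|\Phi_{l:}\Gamma\|_\infty\le2c_1a$. Hence
$$\|\Phi_{l:}\|_2^2\le\kappa\,\Phi_{l:}\Gamma\Phi_{l:}'\le2\kappa c_1a\pi_l .$$
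Entries larger than $4\kappa c_1a$ in absolute value thus contribute at most $\pi_l/2$ to $\pi_l$. The others contribute at most $4\kappa c_1a\nu_l$. This proves (a), and in particular
$$\sum_{l\notin R_1}\pi_l\le Csa . \tag{S.2}$$

(b) Fix $i$ and $l$. We have $H_{il}=\langle z_t\epsilon_{l,t}\rangle+\Phi_{l:}\langle z_tX_{t-1}\rangle$. By Lemmas 2(b) and 3, the second term is at most $Ca\pi_l$ in absolute value.

For the first term, write $z_t=\tanh(\mu_t+\chi_t+\Phi_{il}\epsilon_{l,t})$, where
$$\mu_t=(\Phi^2)_{i:}X_{t-1}-f_t,\qquad\chi_t=\epsilon_{i,t+1}+\sum_{m\ne l}\Phi_{im}\epsilon_{m,t}.$$
Here $\mu_t$ is $\mathcal F_{t-1}$-measurable, and $\mathcal F_{t-1}$, $\chi_t$ and $\epsilon_{l,t}$ are independent. Hence $\tanh(\mu_t+\chi_t)\epsilon_{l,t}$ has conditional mean zero. Subtracting it gives $\mathbb E[z_t\epsilon_{l,t}\mid\mathcal F_{t-1}]=g_t\Phi_{il}$, with
$$g_t=\mathbb E\Big[\epsilon_{l,t}^2\int_0^1\operatorname{sech}^2(\mu_t+\chi_t+x\Phi_{il}\epsilon_{l,t})\,dx\ \Big|\ \mathcal F_{t-1}\Big].$$
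Since $\operatorname{sech}^2x\ge e^{-2|x|}$ and $|\Phi_{il}|\le\kappa$,
$$g_t\ge e^{-2|\mu_t|}\ \mathbb Ee^{-2|\chi_t|}\ \mathbb E\big[\epsilon_{l,t}^2e^{-2\kappa|\epsilon_{l,t}|}\big]\ge ce^{-2|\mu_t|}.$$
The last step uses Jensen's inequality with $\mathbb E|\chi_t|\le C$, $\mathbb E\epsilon_{l,t}^2\ge1/\kappa$ and $\mathbb E|\epsilon_{l,t}|^3\le C$.

The row $(\Phi^2)_{i:}$ is supported on $V$, so Lemmas 2(b) and 3 give $\langle|\mu_t|\rangle\le\kappa^2\Lambda+2\Lambda+2$. By Jensen's inequality again, $\langle g_t\rangle\ge c$.

The martingale differences $z_t\epsilon_{l,t}-g_t\Phi_{il}$ are bounded in absolute value by $|\epsilon_{l,t}|+\sqrt\kappa$, so they are conditionally sub-Gaussian. We fix $c_2$ so that their average is at most $c_2a$ in absolute value for all $i,l$, w.h.p. Then
$$|H_{il}-\langle g_t\rangle\Phi_{il}|\le c_2a+Ca\pi_l .$$
For $l\notin V$ this reads $|H_{il}|\le c_2a$, so $R_2\subseteq V$. For $l\notin R_2$ it gives (b).

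(c) Write $M=I+\Xi+E$ as follows. For distinct $l,j\in S$, put $\Xi_{lj}=\sum_tZ_{j,t}\epsilon_{l,t}$ and $E_{lj}=\Phi_{l:}G_j$. On the diagonal, put $\Xi_{jj}=M_{jj}-1$ and $E_{jj}=0$. By Lemma 4 and (S.2), w.h.p.
$$|\Xi_{jj}|\le a^3,\qquad\|\Xi\|_\infty\le Ca,\qquad\max_j\sum_l|E_{lj}|\le Csa^2\le\tfrac12 .$$

Fix $i$. Let $U$ be $\Phi_{i,S}$ clipped entrywise to $[-C_2a,C_2a]$, and let $Y=\Phi_{i,S}-U$. By (b) and (S.2), $\|Y\|_1\le Csa^2\le1$, so $Y$ is feasible. For $j\in S$,
$$P_{ij}-(YM)_j=\sum_tZ_{j,t}\Big(\epsilon_{i,t+1}+\sum_{l\in S\setminus\{j\}}U_l\epsilon_{l,t}\Big)+\Phi_{i,R_2}\sum_tZ_{j,t}X_{R_2,t}+U_jM_{jj}+(UE)_j .$$
The vector $U$ is determined before $\mathcal T_3$, and $\|U\|_2\le\kappa$. By Lemma 4(a), the first term is at most $Ca$ in absolute value for all $i,j$, w.h.p. The second is at most $\kappa a^3$ by Lemma 4(b). The last two are at most $Ca$ because $\|U\|_\infty\le C_2a$.

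The minimizer $\hat Y_{i:}$ does at least as well as $Y$. So $F=\hat Y_{i:}-Y$ satisfies $\|FM\|_\infty\le Ca$ and $\|F\|_1\le2$. From $F=FM-F\Xi-FE$ we obtain
$$\|F\|_\infty\le Ca+2\|\Xi\|_\infty+\tfrac12\|F\|_\infty .$$
Thus $\|\hat Y_{i:}-\Phi_{i,S}\|_\infty\le\|F\|_\infty+C_2a\le c_3a$ for a suitable $c_3$. This gives both $R_3\subseteq V$ and (c). ∎

**Lemma 6.** *Put $c_*=\max\{4\kappa c_1,2c_3\}$, and let $q$ bound the number of weak chains into each variable. Then $\tilde\Phi-\Phi=\xi+\Delta$, where $\mathbb E\exp(\theta\xi_{ij})\le\exp(C\theta^2/N)$ for all $\theta,i,j$. Moreover, w.h.p.*
$$\|\Delta\|_\infty\le C(\min\{q,s\}+1/K)a^3,\qquad\|\tilde\Phi-\Phi\|_\infty\le Ca .$$

*Proof.* Apply (4) on $\mathcal T_4$ with $A=R_3\cup\{j\}$, so that $v=v_J$. Let $\xi_{ij}$ be its first term and $\Delta_{ij}$ the rest. Lemma 4(a) gives the bound for $\xi_{ij}$, and hence $\|\xi\|_\infty\le Ca$ w.h.p. By Lemmas 4(b) and 5,
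$$|\Delta_{ij}|\le\frac{\kappa a^3}K+Ca\sum_{l\notin R_3}|\Phi_{il}|\pi_l\le\frac{\kappa a^3}K+Ca^3\sum_{l\notin R_3,\ \Phi_{il}\ne0}\nu_l .$$
By Lemma 5(c) and the choice of $c_*$, the last sum counts only weak chains into $i$. It is therefore at most $\min\{q,s\}$. The bound on $\|\tilde\Phi-\Phi\|_\infty$ follows from $sa^2\le1$. ∎

**Lemma 7.** *Let $\phi$ and $\tilde\phi$ be the densities of $\mathcal N(0,I+B)$ and $\mathcal N(0,I+\tilde B)$ with respect to $\mathcal N(0,I)$. Suppose that $B$ is supported on $O\times O$ and $\tilde B$ on $\tilde O\times\tilde O$. Suppose also that they have the same block $B_\cap$ on $O\cap\tilde O$, with $\|B_\cap\|_2^2\le1/2$. Then, under $\mathcal N(0,I)$,*
$$\mathbb E[\phi\tilde\phi]\le\exp(\|B_\cap\|_2^2).$$

*Proof.* The density $\phi$ depends only on the coordinates in $O$, and $\tilde\phi$ only on those in $\tilde O$. Integrate out $O\setminus\tilde O$ and $\tilde O\setminus O$. Each factor becomes the density of $\mathcal N(0,I+B_\cap)$ with respect to the standard Gaussian law on $O\cap\tilde O$. Its second moment is $\det(I-B_\cap^2)^{-1/2}$. The claim follows by applying $-\frac12\log(1-x)\le x$, valid on $[0,1/2]$, to the eigenvalues of $B_\cap^2$. ∎
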